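\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}_p}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\sign}{sign}

\title{A sharp count of the models on a cost-sensitive constrained Lasso path under orthogonal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
With $p$ orthogonal predictors, the Lasso path visits at most $p+1$ models, that is, sign vectors of the coefficients. The cost-sensitive constrained Lasso adds bounds on the prediction errors of $L$ groups of interest, and its path is usually approximated on a grid.

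We determine how many models this path can visit when the predictors are orthogonal in the whole sample and within every group. For fixed $L$ and $p\to\infty$, the maximum is $(1+o(1))\,2^Lp^{L+1}/(L+1)!$. In the extremal examples, where the variances of the predictors depend on the group, a single path with fixed thresholds visits almost every model that can be obtained from any penalty and any weighting of the groups. If the design is orthonormal in the sample and in every group, the worst-case numbers of models and of path pieces are still of order $p^{L+1}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\by_0$ be a response vector observed on $n_0$ individuals, and let $\bX_0$ hold the values of $p$ predictors. Suppose that $L$ groups of interest are also given, with data $(\by_l,\bX_l)$ and sizes $n_l$, and write
\[
MSE_l(\bbeta)=\frac1{n_l}\|\by_l-\bX_l\bbeta\|^2,\qquad l=0,1,\ldots,L.
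\]
The Lasso \cite{Tib} minimizes $MSE_0(\bbeta)+\lambda\|\bbeta\|_1$. The cost-sensitive constrained Lasso (CSCLasso) of Blanquero, Carrizosa, Ram\'irez-Cobo and Sillero-Denamiel \cite{BCRS} minimizes the same function subject to $MSE_l(\bbeta)\le f_l$, $l=1,\ldots,L$. Those authors observe that the solution is not piecewise linear in $\lambda$, which obstructs algorithms of the LARS type \cite{LARS}, and they compute it on a grid. We ask how much an exact description of the path would have to contain, in the case most favourable to the Lasso: that of orthogonal predictors.

A small example shows what one constraint can do. Take two predictors, orthonormal both in the sample and in a single group. Let the least squares coefficients be $(174,-176)$ in the sample and $(24,24)$ in the group, and let $f_1$ exceed the smallest possible value of $MSE_1$ by $625$. Table \ref{tab:example} gives the exact solutions for five values of $\lambda$. The Lasso shrinks each coefficient to zero and leaves it there. Under the CSCLasso, the second predictor leaves, returns with the opposite sign, leaves again and returns once more.

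\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
$\lambda$ & $0$ & $230$ & $300$ & $440$ & $2400$\\
\hline
Lasso & $(174,-176)$ & $(59,-61)$ & $(24,-26)$ & $(0,0)$ & $(0,0)$\\
CSCLasso & $(39,4)$ & $(31,0)$ & $(24,-1)$ & $(17,0)$ & $(9,4)$\\
Multiplier of the constraint & $9$ & $4$ & $1$ & $9$ & $69$\\
\hline
\end{tabular}
\caption{An orthonormal example. Each column can be checked with Proposition \ref{prop:kkt}}
\label{tab:example}
\end{table}

Call the sign vector of a solution its \emph{model}. Our main result is that, for fixed $L$, the largest number of models on a CSCLasso path with predictors orthogonal in the sample and in each group is
\begin{equation}\label{eq:headline}
(1+o(1))\,\frac{2^L}{(L+1)!}\,p^{L+1}\qquad\text{as }p\to\infty .
\end{equation}
One constraint therefore raises the count from $p+1$ to about $p^2$, and two constraints raise it to about $2p^3/3$. The upper bound is elementary. It counts the models of all the Lasso fits obtained by weighting the groups, a family with $L+1$ free parameters. The substance of \eqref{eq:headline} is the lower bound: one curve can visit all but a vanishing fraction of these models. Our construction lets the variances of the predictors depend on the group. When every design is orthonormal, we obtain the same order of growth with a smaller constant.

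For general designs, the worst-case Lasso path has exactly $(3^p+1)/2$ segments \cite{MY}; see \cite{GJM} for an exponential example for support vector machines. The path of the Lasso with linear constraints is piecewise linear and can be followed exactly \cite{GKZ,SH}, and its length is bounded in \cite{HBL} by counting patterns of signs and active constraints. Such bounds are exponential in $p$. They also rely on each pattern occupying one interval of values of $\lambda$, which fails in Table \ref{tab:example}. To our knowledge, not even the order of growth in \eqref{eq:headline} has been published, for either linear or quadratic constraints.

The closest ideas come from geometry. Separable quadratic programs with few constraints are naturally studied through a hyperplane arrangement in the space of multipliers \cite{MT}, and our upper bound is of this kind. Extending three-dimensional examples that go back to \cite{Bern}, R\"orig, Witte and Ziegler \cite{RWZ} showed that a planar section of a $d$-dimensional zonotope with $n$ zones can have $\Theta(n^{d-1})$ vertices. They use layers of nested zigzags, a device also familiar from neural networks \cite{MPCB,Tel}, and our orthonormal example adapts it. Their construction attains a fraction $(d-1)!/(d-1)^{d-1}$ of the upper bound, because each hyperplane works in one layer only. The same loss occurs here, with $d-1=L+1$. To remove it, we give a second construction, in which the same predictor works in different layers at different stages of the path. This construction uses the curvature of the performance constraints.

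Section \ref{sec:def} fixes the notation and reduces the design of examples to a problem in $L+1$ variables. Section \ref{sec:theory} states the bounds and explains the constructions, and Section \ref{sec:concl} discusses what remains open. All proofs are in the Appendix.

\section{The path under orthogonal designs: definition and key aspects}\label{sec:def}

This section defines the quantities to be counted, expresses the solution in terms of the multipliers, and shows how to obtain datasets with prescribed models.

\subsection{Definition}

We take the response and the predictors to be centred in each of the $L+1$ samples. An intercept would then add its square to every error, so it is omitted. For $L\ge1$ and $\lambda\ge0$, the CSCLasso problem is
\begin{equation}\label{eq:csc}
\begin{split}
\min_{\bbeta\in\R^p}\quad & MSE_0(\bbeta)+\lambda\|\bbeta\|_1\\
\text{s.t.}\quad & MSE_l(\bbeta)\le f_l,\qquad l=1,\ldots,L.
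\end{split}
\end{equation}
The thresholds do not depend on $\lambda$, and only feasible problems are considered. Put
\[
\bD_l=\frac1{n_l}\bX_l'\bX_l,\qquad \bc_l=\frac1{n_l}\bX_l'\by_l,\qquad \varphi_l=f_l-\frac1{n_l}\|\by_l\|^2,
\]
so that constraint $l$ reads $\bbeta'\bD_l\bbeta-2\bc_l'\bbeta\le\varphi_l$. The design is \emph{orthogonal} if $\bD_0,\ldots,\bD_L$ are diagonal with positive diagonal entries $d_{lj}$. It is \emph{orthonormal} if all of them equal the identity $\bI$.

In both cases \eqref{eq:csc} has a unique solution $\hat\bbeta(\lambda)$, whose model is $\sign\hat\bbeta(\lambda)\in\{-1,0,1\}^p$. A \emph{piece} of the path is a maximal interval of values of $\lambda$, possibly a single point, on which the model is constant. Let $N(p,L)$ be the largest number of distinct models on one path under an orthogonal design, and let $N_1(p,L)$ be the same maximum under an orthonormal design.

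\subsection{The role of the multipliers}

Given weights $\bfeta\in\R^L$ with $\bfeta\ge\mathbf 0$, the \emph{weighted Lasso} is
\begin{equation}\label{eq:weighted}
\min_{\bbeta}\quad MSE_0(\bbeta)+\sum_{l=1}^L\eta_l\,MSE_l(\bbeta)+\lambda\|\bbeta\|_1 .
\end{equation}
Write $\mu=\lambda/2$, let $S_\mu(z)=\sign(z)(|z|-\mu)_+$ denote soft thresholding, and set
\[
c_j(\bfeta)=c_{0j}+\sum_{l=1}^L\eta_lc_{lj},\qquad
d_j(\bfeta)=d_{0j}+\sum_{l=1}^L\eta_ld_{lj},\qquad
H(\mu,\bfeta)=\sum_{j=1}^p\frac{(|c_j(\bfeta)|-\mu)_+^2}{d_j(\bfeta)}+\boldsymbol\varphi'\bfeta .
\]
The following standard optimality conditions play the role of Proposition 1 of \cite{BCRS}.

\begin{prop}\label{prop:kkt}
Assume that the design is orthogonal.
\begin{itemize}
\item[(a)] The solution $\bbeta(\mu,\bfeta)$ of \eqref{eq:weighted} has components $S_\mu(c_j(\bfeta))/d_j(\bfeta)$.
\item[(b)] Suppose that $\bbeta(\mu,\bfeta)$ is feasible for \eqref{eq:csc}, with equality in each constraint for which $\eta_l>0$. Then $\bbeta(\mu,\bfeta)=\hat\bbeta(2\mu)$. This holds in particular if $\bfeta>\mathbf 0$ and $\nabla_{\bfeta}H(\mu,\bfeta)=\mathbf 0$.
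\item[(c)] Unless the feasible set is a single point, weights as in (b) exist for every $\mu\ge0$.
\end{itemize}
\end{prop}

\subsection{The choice of data and thresholds}

It is easier to design the function $H$ than the data, and easier still to design a limit of such functions. A \emph{template} with $p$ terms is a function of $\mu>0$ and $\bx\in\R^L$ of the form
\begin{equation}\label{eq:template}
G(\mu,\bx)=\sum_{j\in J}w_j\,(|z_j(\bx)|-\mu)_+^2-\sum_{j\notin J}(z_j-\mu)_+^2\,\bv_j'\bx+\bu'\bx ,
\end{equation}
where $J\subseteq\{1,\ldots,p\}$ and $\bu\in\R^L$. In an \emph{ordinary term} ($j\in J$), $w_j>0$ and $z_j$ is an affine function. In a \emph{curvature term} ($j\notin J$), $z_j$ is a positive constant and $\bv_j$ has positive entries.

A \emph{witness} is a pair $(\mu,\bx)$ at which $|z_j(\bx)|\ne\mu$ for all $j$, the gradient $\nabla_{\bx}G$ vanishes, and the Hessian $\nabla^2_{\bx}G$ is positive definite. Its model is the vector with components $\sign S_\mu(z_j(\bx))$.

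\begin{prop}\label{prop:real}
Consider a template with $p$ terms and a nonempty finite set of witnesses. There are a constant $\kappa>0$ and a problem \eqref{eq:csc} with $p$ predictors and orthogonal design such that, for each of these witnesses $(\mu,\bx)$, the model of $\hat\bbeta(\kappa\mu)$ is the model of the witness. In this problem $\bD_0=\bI$, and the groups are disjoint subsets of the sample $(\by_0,\bX_0)$. If all terms are ordinary and all $w_j$ are equal, the design can be taken orthonormal.
\end{prop}

Adding ordinary terms with $z_j\equiv0$ does not affect the witnesses. Hence it is enough to build templates with at most $p$ terms.

\section{Theoretical properties}\label{sec:theory}

We give the upper bounds in Section \ref{sec:upper}, the order of growth for orthonormal designs in Section \ref{sec:on}, and the sharp constant for orthogonal designs in Section \ref{sec:sharp}.

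\subsection{Upper bounds}\label{sec:upper}

By Proposition \ref{prop:kkt}(a), the model of a weighted Lasso depends only on the position of $(\mu,\bfeta)$ relative to the $2p$ hyperplanes $\mu=\pm c_j(\bfeta)$. Define
\begin{equation}\label{eq:U}
U(p,L)=\frac12\sum_{k=0}^{L+1}\binom{2p+1}{k}=\frac{2^L}{(L+1)!}\,p^{L+1}+O_L(p^L).
\end{equation}
For $L=0$ this is the value $p+1$ of the Lasso.

\begin{prop}\label{prop:upper}
Assume that the design is orthogonal.
\begin{itemize}
\item[(a)] As $\lambda\ge0$ and $\bfeta\ge\mathbf 0$ vary, the weighted Lasso \eqref{eq:weighted} produces at most $U(p,L)$ models. Consequently, $N(p,L)\le U(p,L)$.
\item[(b)] If $\bD_0=\cdots=\bD_L$, the CSCLasso path has at most $C_L\,p^{L+1}$ pieces, where $C_L$ depends only on $L$.
\end{itemize}
\end{prop}

Part (b) needs its own argument because a model can occupy several pieces. Neither part assumes that the data are in general position.

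\subsection{Orthonormal designs}\label{sec:on}

The exponent $L+1$ is attained even when all groups share the identity as their Gram matrix.

\begin{thm}\label{thm:on}
If $q\ge2$ is even and $p\ge(L+1)q$, then $N_1(p,L)\ge2^L(q-1)^{L+1}$. Hence, whenever $p\ge2(L+1)$,
\begin{equation}\label{eq:twosided}
\frac12\left(\frac{p}{2(L+1)}\right)^{L+1}\le N_1(p,L)\le N(p,L)\le\frac12\left(\frac{e\,(2p+1)}{L+1}\right)^{L+1}.
\end{equation}
For fixed $L$, the largest number of pieces under an orthonormal design is $\Theta(p^{L+1})$.
\end{thm}

The predictors are split into $L+1$ layers of size $q$. Constraint $k$ ties the sum of the coefficients in layer $k$ to an alternating sum of those in layer $k-1$. Between consecutive changes in one layer, the next layer runs through about $2q$ sign patterns, so the counts multiply. The equations used in the proof are linear in $\bbeta$, and they give the same lower bound for the orthonormal Lasso with $L$ linear equality constraints.

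\subsection{Asymptotic behaviour}\label{sec:sharp}

For fixed $L$, Theorem \ref{thm:on} reaches a fraction $(L+1)!/(L+1)^{L+1}$ of $U(p,L)$ in the limit. This is $1/2$ for one group and less than $1\%$ for the six controlled groups of the simulation study in \cite{BCRS}. Our main result closes the gap.

\begin{thm}\label{thm:sharp}
Let $K\ge L+1$ and $q\ge2$ be integers, and let $p\ge K(q+1)+2L\binom K{L+1}$. There is a problem \eqref{eq:csc} with orthogonal design and $\bD_0=\bI$ whose path has at least
\[
\binom K{L+1}(q-1)(2q-1)^L\ \text{ models}\qquad\text{and}\qquad
2\binom K{L+1}(q-1)\left((2q-1)^L-1\right)\ \text{ pieces}.
\]
Consequently, for fixed $L\ge1$ and $p\to\infty$,
\[
N(p,L)=\frac{2^L}{(L+1)!}\,p^{L+1}\left(1+O_L\!\left(p^{-1/(L+2)}\right)\right),
\]
and there are paths with $(1-o(1))\,U(p,L)$ models and at least $(2-o(1))\,U(p,L)$ pieces.
\end{thm}

On these datasets the ordinary Lasso has at most $p+1$ models, since $\bD_0=\bI$. The CSCLasso, with one choice of thresholds, visits almost every model of the whole family \eqref{eq:weighted}. Its number of pieces even exceeds the size of that family by a factor of nearly two.

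The construction uses $K$ blocks of $q$ predictors, with $K$ much larger than $L$. Every set of $L+1$ blocks receives its own range of values of $\lambda$, in which those blocks act as the $L+1$ layers. Only $2L$ additional predictors are needed to pass from one set to the next. Since a block has different neighbours in different sets, the alternating signs of Theorem \ref{thm:on} cannot be built into it, and the oscillations have to come from elsewhere. In the later layers we use the fact that a sum of narrow, equally spaced soft thresholds is a linear function plus a sawtooth. In the first layer all kinks bend the same way, so they follow a parabola. A curvature term subtracts that parabola, and what remains rises and falls once between consecutive kinks. This also explains the factor two in the number of pieces.

\section{Conclusions and extensions}\label{sec:concl}

Under orthogonal designs and for a fixed number $L$ of groups, a CSCLasso path can visit asymptotically as many models as the whole weighted Lasso family. Any exact algorithm that lists the models one by one, and any grid that misses none of them, needs $(1-o(1))\,2^Lp^{L+1}/(L+1)!$ steps in the worst case. By \eqref{eq:twosided}, the worst case is exponential in $p$ when $L=\lfloor p/4\rfloor$, even for orthonormal designs.

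Our examples use data on very different scales, so they say nothing about typical datasets. Two worst-case questions also remain open. For orthonormal designs, we have only placed the leading constant between $2^L/(L+1)^{L+1}$ and $2^L/(L+1)!$. For variances that depend on the group, we do not know whether the number of pieces, as opposed to models, is $O(p^{L+1})$.

\section*{Appendix: proofs}

\subsection*{Proof of Proposition \ref{prop:kkt}}

Up to a constant, the objective of \eqref{eq:weighted} is $\sum_j\bigl(d_j(\bfeta)\beta_j^2-2c_j(\bfeta)\beta_j+2\mu|\beta_j|\bigr)$, which gives (a). A feasible minimizer of the Lagrangian that satisfies complementary slackness is optimal. Moreover, at $\bbeta=\bbeta(\mu,\bfeta)$,
\[
\frac{\partial H}{\partial\eta_l}=\sum_{j=1}^p\left(2c_{lj}\beta_j-d_{lj}\beta_j^2\right)+\varphi_l=f_l-MSE_l(\bbeta).
\]
This proves (b). If there are two feasible points, their midpoint satisfies every constraint strictly, because each $MSE_l$ is strictly convex. Slater's condition then gives (c). \qed

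\subsection*{Proof of Proposition \ref{prop:real}}

Let $\delta>0$ and substitute $\bfeta=\mathbf 1+\delta\bx$. Choose the numbers $c_{lj}$ so that $c_j(\mathbf 1+\delta\bx)=z_j(\bx)$ identically, and put $\boldsymbol\varphi=\bu/\delta$ and $d_{0j}=\delta^3$. For $l\ge1$, put
\[
d_{lj}=\frac1{Lw_j}\quad(j\in J),\qquad\qquad d_{lj}=\frac{\delta\,v_{jl}}{V_j^2}\quad(j\notin J),\quad\text{where }V_j=\sum_{l=1}^Lv_{jl}.
\]
As $\delta\to0$, uniformly for $\bx$ in bounded sets, $1/d_j(\bfeta)=w_j+O(\delta)$ for $j\in J$, while for $j\notin J$
\[
\frac1{d_j(\bfeta)}=\frac{V_j}{\delta}\left(1+\frac{\delta\,\bv_j'\bx}{V_j}+\delta^2V_j\right)^{-1}=\frac{V_j}\delta-\bv_j'\bx+O(\delta).
\]
For each fixed $\mu$ it follows that $H(\mu,\mathbf 1+\delta\bx)=G(\mu,\bx)+C_\delta(\mu)+O(\delta)$, where $C_\delta(\mu)$ does not depend on $\bx$.

Let $(\mu,\bx^*)$ be a witness. Take a closed ball around $\bx^*$ on which the signs of the $S_\mu(z_j(\bx))$ are constant and on which $\bx^*$ is the only minimizer of $G(\mu,\cdot)$. For small $\delta$ we have $\bfeta>\mathbf 0$ on this ball, and $H(\mu,\mathbf 1+\delta\,\cdot)$ attains its minimum over the ball at an interior point. The gradient vanishes there. By Proposition \ref{prop:kkt}, the problem is feasible and $\hat\bbeta(2\mu)$ has the model of the witness. One value of $\delta$ serves all the witnesses.

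Multiplying the objective by $\delta^{-3}$ gives $\bD_0=\bI$ and $\kappa=2\delta^{-3}$. If all terms are ordinary with $w_j=w$, multiplying each constraint by $Lw$ also gives $\bD_l=\bI$.

It remains to produce data for the rescaled quantities. For $l\ge1$, take $n_l=p+1$ and a matrix $\bX_l$ with centred columns and $\bX_l'\bX_l=n_l\bD_l$. Set $\by_l=\bX_l\bD_l^{-1}\bc_l$ and $f_l=\varphi_l+\|\by_l\|^2/n_l$. Choose $n_0\ge(L+1)(p+1)$ so large that $\bD_*=n_0\bI-\sum_{l\ge1}n_l\bD_l$ is positive definite. Give the remaining individuals a centred design $\bX_*$ with $\bX_*'\bX_*=\bD_*$ and the response $\bX_*\bD_*^{-1}(n_0\bc_0-\sum_{l\ge1}n_l\bc_l)$. The union of all these individuals is the required sample $(\by_0,\bX_0)$. \qed

\subsection*{Proof of Proposition \ref{prop:upper}}

Consider the arrangement in $\R^{L+1}$ of the hyperplanes $\mu=\pm c_j(\bfeta)$ and $\mu=0$. An arrangement of at most $n$ hyperplanes in $\R^d$ has at most $\sum_{k\le d}\binom nk$ open regions and $O_d(n^d)$ relatively open faces \cite[Section 6.1]{Mat}.

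(a) Given $\mu\ge0$ and $\bfeta$, a small increase of $\mu$ does not change the model and moves the point into an open region with $\mu>0$. The model is constant on that region. The reflection $\mu\mapsto-\mu$ preserves the arrangement, so exactly half of the regions have $\mu>0$. This gives the bound $U(p,L)$. By Proposition \ref{prop:kkt}(c), a CSCLasso path is either constant or made of weighted Lasso solutions.

(b) We may assume that the feasible set has more than one point. Let $F$ be a face contained in $\{\mu>0\}$. On $F$, each $S_\mu(c_j(\bfeta))$ is an affine function with constant sign, and $d_j(\bfeta)=d_{0j}(1+\sum_l\eta_l)$. Hence
\[
\Bigl(1+\sum_{k=1}^L\eta_k\Bigr)^2\bigl(MSE_l(\bbeta(\mu,\bfeta))-f_l\bigr)
\]
agrees on $F\cap\{\bfeta\ge\mathbf 0\}$ with a polynomial $P_l(\mu,\bfeta)$ of degree at most two. Define
\[
V_F=\{(\mu,\bfeta)\in\operatorname{aff}F:\ \eta_l\ge0,\ P_l\le0,\ \eta_lP_l=0,\ l=1,\ldots,L\}.
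\]
The points of $V_F\cap F$ are exactly the points of $F$ that satisfy the conditions of Proposition \ref{prop:kkt}(b). Let $E_F$ be the set of values of $\mu$ at those points of $V_F$ where the projection $V_F\to\R$, $(\mu,\bfeta)\mapsto\mu$, is not open.

By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, $\R$ splits into finitely many points and open intervals, over each of which this projection is homeomorphic to the projection of a product. Thus $E_F$ is finite. The sets $V_F$ are fibres of one semialgebraic family that depends only on $L$, the parameters being the coefficients of the $P_l$ and of $L+1$ equations for $\operatorname{aff}F$. By the Tarski--Seidenberg theorem, the same is true of the sets $E_F$. The finite fibres of a semialgebraic family have bounded cardinality, so the union $E$ of all the $E_F$ has $O_L(p^{L+1})$ elements.

Let $\mu_0>0$ lie outside $E$. Take $\bfeta_0$ from Proposition \ref{prop:kkt}(c), and let $F$ be the face containing $(\mu_0,\bfeta_0)$. Then $V_F\cap F$ is a neighbourhood of this point in $V_F$, so its projection contains a neighbourhood of $\mu_0$. The model of $\hat\bbeta(2\mu)$ is constant on that neighbourhood. The path therefore has at most $2|E|+2$ pieces. \qed

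\subsection*{Proof of Theorem \ref{thm:on}}

Let $\alpha_1=-1$, $\alpha_q=1$, and $\alpha_j=2(-1)^j$ for $1<j<q$. For $\xi\in[1,q]$, define $\be^+(\xi),\be^-(\xi)\in\R^q$ by
\[
e_j^+(\xi)=(j-\xi)_+,\qquad e_j^-(\xi)=-(\xi-j)_+ .
\]
Since $q$ is even, $\sum_{j\le m}\alpha_j=(-1)^m=-\sum_{j>m}\alpha_j$ for $1\le m<q$. Also $\be^+(q)=\be^-(1)=\mathbf 0$. Therefore both functions $\boldsymbol\alpha'\be^\pm(\xi)$ take the values $0$ and $1$ alternately at the integers, and they map each interval $(m,m+1)$ onto $(0,1)$. Note also that $|\mathbf 1'\be^\pm(\xi)|<q^2/2$.

For small $\varepsilon>0$, put $\varepsilon_0=1$ and $\varepsilon_k=\varepsilon^{3^k}$ for $k\ge1$, so that $\varepsilon_{k+1}/\varepsilon_k^2\to0$ as $\varepsilon\to0$. Consider the template with $u_k=q^2\varepsilon_k/2$ and with $(L+1)q$ ordinary terms of weight $1/2$, given by
\[
z_{kj}(\bx)=\varepsilon_kj+x_k-q^2\,\frac{\varepsilon_{k+1}}{\varepsilon_k}\,\alpha_jx_{k+1},\qquad 0\le k\le L,\quad 1\le j\le q,
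\]
where $x_0=x_{L+1}=0$. With $\tilde\beta_{kj}=S_\mu(z_{kj}(\bx))/\varepsilon_k$, the equations $\partial G/\partial x_k=0$ read
\begin{equation}\label{eq:layers}
\sum_{j=1}^q\tilde\beta_{kj}=q^2\Bigl(\sum_{j=1}^q\alpha_j\tilde\beta_{k-1,j}-\frac12\Bigr),\qquad k=1,\ldots,L.
\end{equation}

Choose any $m_0,\ldots,m_L\in\{1,\ldots,q-1\}$ and any signs $\sigma_1,\ldots,\sigma_L$, and let $\sigma_0=+$. Put $\xi_L^*=m_L+1/2$. By the first paragraph, we can choose $\xi^*_{k-1}\in(m_{k-1},m_{k-1}+1)$ successively for $k=L,\ldots,1$ so that
\begin{equation}\label{eq:limitlayers}
\mathbf 1'\be^{\sigma_k}(\xi_k^*)=q^2\Bigl(\boldsymbol\alpha'\be^{\sigma_{k-1}}(\xi^*_{k-1})-\frac12\Bigr).
\end{equation}
Fix $\mu=\xi_0=\xi_0^*$, and substitute $x_k=\sigma_k\mu-\varepsilon_k\xi_k$, which agrees with $x_0=0$. Then
\[
\frac{z_{kj}(\bx)-\sigma_k\mu}{\varepsilon_k}=j-\xi_k-q^2\,\frac{\varepsilon_{k+1}}{\varepsilon_k^2}\,\alpha_jx_{k+1}=j-\xi_k+o(1).
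\]
Let $(\xi_1,\ldots,\xi_L)$ range over a small fixed neighbourhood of $(\xi_1^*,\ldots,\xi_L^*)$. For small $\varepsilon$ we have there $\sigma_kz_{kj}>0$ and $|z_{kj}|\ne\mu$. Each $\tilde\beta_{kj}$ is an affine function on this neighbourhood, has the sign of $e_j^{\sigma_k}(\xi_k^*)$, and converges to $e_j^{\sigma_k}(\xi_k)$.

Thus \eqref{eq:layers} is a linear system in $\xi_1,\ldots,\xi_L$ whose coefficients converge to those of \eqref{eq:limitlayers}. The limiting system is triangular, and its diagonal entries, $-(q-m_k)$ or $-m_k$, are nonzero. For small $\varepsilon$, the system \eqref{eq:layers} is therefore nonsingular and has its solution in the neighbourhood. The Hessian of $G$ is positive semidefinite and is the matrix of this system up to row and column scalings, so it is positive definite. We have found a witness.

The model of this witness determines all the $m_k$ and $\sigma_k$. One value of $\varepsilon$ serves all $2^L(q-1)^{L+1}$ choices, and Proposition \ref{prop:real} gives the first claim.

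For \eqref{eq:twosided}, let $q$ be the largest even integer with $(L+1)q\le p$. Then $q-1\ge(q+2)/4>p/(4(L+1))$, which gives the lower bound. The upper bound follows from Proposition \ref{prop:upper}(a) and the inequality $\sum_{k\le d}\binom nk\le(en/d)^d$ for $d\le n$. The last claim follows from \eqref{eq:twosided} and Proposition \ref{prop:upper}(b). \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

We build a template with $\bu=\mathbf 0$ that depends on a small number $\varepsilon>0$. In Steps 1 to 5, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $K$, $L$ and $q$ fixed.

\paragraph{Step 1. One window for each set of blocks.}
Take algebraically independent numbers $0<t_1<\cdots<t_K$, and put
\[
\bb_i=(1,t_i,\ldots,t_i^{L-1})',\qquad \pi_i(\bx)=\bb_i'\bx+(-t_i)^L .
\]
The $\bb_i$ have positive entries, and any $L$ of them are linearly independent. For each set $I=\{i_0<i_1<\cdots<i_L\}\subseteq\{1,\ldots,K\}$, let $\bx_I$ list the coefficients of $1,t,\ldots,t^{L-1}$ in $\prod_{k=1}^L(t_{i_k}-t)$. Then
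\[
\pi_i(\bx_I)=\prod_{k=1}^L(t_{i_k}-t_i),
\]
which vanishes exactly for $i\in\{i_1,\ldots,i_L\}$. The numbers $h_I=\pi_{i_0}(\bx_I)$ are positive and pairwise distinct. Fix $r>0$ so small that the intervals $[h_I-r,h_I+r]$ are disjoint and lie in $(0,\infty)$, and that no $\pi_i$ with $i\notin\{i_1,\ldots,i_L\}$ vanishes on the ball $\|\bx-\bx_I\|\le r$.

Let $g_i=\varepsilon^{3^i}$, so that $g_{i+1}=g_i^3$. Put $\mu_I=h_Ig_{i_0}^{-2}$, and define the \emph{window}
\[
W_I=\{(\mu,\bx):\ |g_{i_0}^2\mu-h_I|\le r,\ \|\bx-\bx_I\|\le r\}.
\]
For small $\varepsilon$, the ranges of $\mu$ in different windows are disjoint. They are ordered lexicographically by $(i_0,h_I)$, an order that does not depend on $\varepsilon$. On $W_I$ we write
\[
s_k=\bb_{i_k}'(\bx-\bx_I),\qquad k=0,\ldots,L,
\]
so that $\pi_{i_0}(\bx)=h_I+s_0$ and $\pi_{i_k}(\bx)=s_k$ for $k\ge1$.

\paragraph{Step 2. The blocks.}
For $i=1,\ldots,K$, block $i$ consists of the $q$ ordinary terms
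\[
z_{ij}(\bx)=g_i^{-2}\bigl(\pi_i(\bx)+jg_i\bigr),\qquad w_{ij}=g_i^4/2,\qquad j=1,\ldots,q.
\]
Its contribution to $\nabla_{\bx}G$ is $E_i\bb_i$, where
\[
E_i=\sum_{j=1}^qS_{g_i^2\mu}\bigl(\pi_i(\bx)+jg_i\bigr).
\]
On a window $W_I$, and for small $\varepsilon$, there are four cases.

\emph{(i) $i<i_0$.} Here $g_i^2\mu\to\infty$. All signs in the block are zero, and $E_i=0$.

\emph{(ii) $i>i_0$ and $i\notin I$.} Here $g_i^2\mu\to0$, while $\pi_i$ stays away from zero. All signs in the block are equal and nonzero, and $E_i-q\pi_i(\bx)$ is an affine function of $\mu$.

\emph{(iii) $i=i_k$ with $k\ge1$.} Write $g=g_{i_k}$, $\rho=g^2\mu$ and $\rho_k=g^2\mu_I$. Since $1\le\mu_I\le h_Ig^{-2/3}$, we have $g^2\le\rho_k\le h_Ig^{4/3}$, and so
\begin{equation}\label{eq:scales}
g_{i_k+1}=o(\rho_k),\qquad \rho_k=o(g_{i_k}).
\end{equation}
Let $C_\rho(z)=z-S_\rho(z)$ be the projection of $z$ onto $[-\rho,\rho]$, and define the sawtooth
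\[
Z_k(s,\mu)=\rho_k\Bigl(q+1+\frac{2s}g\Bigr)-\sum_{j=1}^qC_\rho(s+jg).
\]
Then $E_{i_k}=Z_k(s_k,\mu)+(q-2\rho_k/g)\,s_k+\text{constant}$.

As $\rho=o(g)$, the $2q$ points $s=-jg\pm\rho$ delimit $2q-1$ bounded open intervals, which we call the \emph{cells} of layer $k$ and number from left to right. On each cell, $Z_k$ is affine in $s$. Different cells give different sign vectors for the block, and none of these vectors has all its entries equal. At the endpoints,
\[
Z_k(-jg\pm\rho,\mu)=(\rho_k-\rho)(q+1-2j)\pm\frac{2\rho\rho_k}g\mp\rho .
\]
In particular,
\begin{equation}\label{eq:saw}
Z_k(-jg\pm\rho,\mu)=\mp\rho_k\,(1+o(1))\qquad\text{if }\mu=\mu_I(1+o(1)).
\end{equation}

\emph{(iv) $i=i_0$.} Write $g=g_{i_0}$ and $\theta=(g^2\mu-h_I)/g$. All $z_{i_0j}$ are positive on $W_I$, so
\[
E_{i_0}=\sum_{j=1}^q\bigl(s_0+g(j-\theta)\bigr)_+ .
\]
Define
\[
Z_0(s_0,\mu)=E_{i_0}-g\left(\frac{(q-\theta)(q-\theta+1)}2+\frac1{16}\right).
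\]
Then $E_{i_0}-Z_0-g^3\mu^2/2$ is an affine function of $\mu$. The function $\sum_j(j-\theta)_+$ interpolates the parabola $(q-\theta)(q-\theta+1)/2$ linearly between the integers $1,\ldots,q$. Hence, for $m\in\{1,\ldots,q-1\}$ and $m\le\theta\le m+1$,
\begin{equation}\label{eq:arch}
Z_0(s_0,\mu)=g_{i_0}\left(\frac{(\theta-m)(m+1-\theta)}2-\frac1{16}\right)+O(|s_0|).
\end{equation}

\paragraph{Step 3. The curvature terms.}
Let $A=2r+\max_Ih_I$. Add $K$ curvature terms with $z_i=Ag_i^{-2}$ and
\[
\bv_i=\tfrac12\bigl(g_i^3\bb_i-g_{i+1}^3\bb_{i+1}\bigr)\quad(i<K),\qquad \bv_K=\tfrac12g_K^3\bb_K .
\]
These vectors have positive entries for small $\varepsilon$. On $W_I$ we have $z_i>\mu$ for $i\ge i_0$ and $z_i<\mu$ for $i<i_0$. By telescoping, the curvature terms contribute $-g_{i_0}^3\mu^2\bb_{i_0}/2$ to the gradient, plus an affine function of $\mu$. This cancels the quadratic part in case (iv).

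On $W_I$, the gradient of all the terms introduced so far is therefore
\begin{equation}\label{eq:before}
\sum_{k=0}^LZ_k(s_k,\mu)\,\bb_{i_k}+\mathbf B_I\bx+\mathbf a_I(\mu),
\end{equation}
where $\mathbf a_I$ is affine and $\mathbf B_I=q\sum_{i>i_0}\bb_i\bb_i'+o(1)$ is a symmetric matrix.

\paragraph{Step 4. Linking the layers.}
For each $I$, take a linear dependence $\sum_{k=0}^L\alpha_k\bb_{i_k}=\mathbf 0$. All the $\alpha_k$ are nonzero, and $\sum_{k=0}^L\alpha_ks_k=0$. The partial sums
\[
\xi_k=\alpha_ks_k+\cdots+\alpha_Ls_L,\qquad k=1,\ldots,L,
\]
form an affine coordinate system on $\R^L$. With $\xi_0=\xi_{L+1}=0$, we have $s_k=(\xi_k-\xi_{k+1})/\alpha_k$ for $k=0,\ldots,L$. Let $Q_I(\bx)=\frac12\sum_{k=1}^L\xi_k^2$. Its Hessian is positive definite and does not depend on $\varepsilon$.

We now add $2L$ ordinary terms for each window, so as to obtain
\begin{equation}\label{eq:after}
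\nabla_{\bx}G=\sum_{k=0}^LZ_k(s_k,\mu)\,\bb_{i_k}+T_I\nabla Q_I(\bx)\qquad\text{on }W_I,
\end{equation}
with constants $T_I>0$ that do not depend on $\varepsilon$. By \eqref{eq:before}, the correction required on $W_I$ is the affine map
\[
\mathbf R_I(\mu,\bx)=T_I\nabla Q_I(\bx)-\mathbf B_I\bx-\mathbf a_I(\mu).
\]
List the sets as $I_1,I_2,\ldots$ in decreasing order of $\mu_I$. Put $\boldsymbol\Delta_1=\mathbf R_{I_1}$ and $\boldsymbol\Delta_\nu=\mathbf R_{I_\nu}-\mathbf R_{I_{\nu-1}}$ for $\nu\ge2$. The matrices $\mathbf B_I$ stay bounded as $\varepsilon\to0$. We can thus choose $T_{I_1},T_{I_2},\ldots$ successively, and independently of $\varepsilon$, so large that
\[
\boldsymbol\Delta_\nu=\mathbf P_\nu\bx+\mathbf p_\nu(\mu),
\]
with $\mathbf P_\nu$ symmetric positive definite and $\mathbf p_\nu$ affine. Then $\boldsymbol\Delta_\nu$ is the gradient in $\bx$ of $\frac12\|\mathbf P_\nu^{1/2}\bx+\mathbf P_\nu^{-1/2}\mathbf p_\nu(\mu)\|^2$. This is a sum of $L$ functions $\psi^2/2$, where $\psi=\psi_0(\bx)+\gamma\mu$ and $\psi_0$ is affine.

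Fix a number $a$ above the range of $\mu$ in $W_{I_\nu}$ and, if $\nu\ge2$, below the range of $\mu$ in $W_{I_{\nu-1}}$. For each of the $L$ functions $\psi$, add the two ordinary terms
\[
z_\pm(\bx)=\frac{a\pm\zeta\psi_0(\bx)}{1\mp\zeta\gamma},\qquad w_\pm=\frac{(1\mp\zeta\gamma)^2}{4\zeta^2}.
\]
The number $\zeta>0$ is chosen after $\varepsilon$. The windows are compact, so $z_\pm\to a$ uniformly on them as $\zeta\to0$. For small $\zeta$, we have $|z_\pm|<\mu$ on the windows listed before $W_{I_\nu}$, and both terms vanish there. On $W_{I_\nu}$ and all later windows we have $z_\pm>\mu$, and the two terms add up to
\[
\frac{(a-\mu+\zeta\psi)^2+(a-\mu-\zeta\psi)^2}{4\zeta^2}=\frac{(a-\mu)^2}{2\zeta^2}+\frac{\psi^2}2 .
\]
The total gradient added on $W_{I_\nu}$ is thus exactly $\boldsymbol\Delta_1+\cdots+\boldsymbol\Delta_\nu=\mathbf R_{I_\nu}$, which proves \eqref{eq:after}.

The template is now complete, with $K(q+1)+2L\binom K{L+1}$ terms. All of them are convex in $\bx$, and those added for $I_1$ have total Hessian $\mathbf P_1$ on every window. Hence $\nabla_{\bx}^2G$ is positive definite at every point of a window at which no $|z_j|$ equals $\mu$.

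\paragraph{Step 5. The witnesses.}
Written in the coordinates $\xi_1,\ldots,\xi_L$, the gradient \eqref{eq:after} vanishes if and only if
\begin{equation}\label{eq:chain}
\frac{Z_{k-1}(s_{k-1},\mu)}{\alpha_{k-1}}=T_I\,\xi_k+\frac{Z_k(s_k,\mu)}{\alpha_k},\qquad k=1,\ldots,L.
\end{equation}
The right side of equation $k$ involves only $\mu$ and $s_k,\ldots,s_L$, so the system can be solved backwards.

Fix $I$, an integer $m\in\{1,\ldots,q-1\}$, and one of the $2q-1$ cells in each layer $k=1,\ldots,L$. Let $\mu$ range over the interval on which $m\le\theta\le m+1$. There $\mu/\mu_I=1+g_{i_0}\theta/h_I=1+o(1)$, so \eqref{eq:saw} holds uniformly.

Let $s_L$ be the midpoint of the chosen cell of layer $L$. Suppose that $s_k,\ldots,s_L$ have been defined as continuous functions of $\mu$ that lie in their chosen cells. All of them are $O(g_{i_k})$, and $Z_k(s_k,\mu)=O(\rho_k)$ by \eqref{eq:saw}. The right side of equation $k$ is therefore $O(g_{i_k})$. If $k\ge2$, this is $o(\rho_{k-1})$ by \eqref{eq:scales}, because $i_k\ge i_{k-1}+1$. On the chosen cell of layer $k-1$, the function $Z_{k-1}$ is affine, and its two endpoint values are $\rho_{k-1}(1+o(1))$ and $-\rho_{k-1}(1+o(1))$. Equation $k$ thus has a unique solution $s_{k-1}$ in that cell, and this solution is continuous in $\mu$.

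In this way we obtain $s_1,\ldots,s_L$, and hence a point $\bx(\mu)$ that is continuous in $\mu$ and satisfies equations $2,\ldots,L$. Moreover, $\bx(\mu)-\bx_I=O(g_{i_1})$. Both $s_0$ and the right side of equation $1$ are then $O(g_{i_1})=o(g_{i_0})$. By \eqref{eq:arch}, equation $1$ becomes
\[
\frac{(\theta-m)(m+1-\theta)}2-\frac1{16}=o(1),
\]
where the right side is continuous in $\theta$ and uniformly small. The left side equals $-1/128$ at $\theta-m\in\{1/8,7/8\}$ and $1/32$ at $\theta-m\in\{1/4,3/4\}$. For small $\varepsilon$, there is thus a solution in each of the two ranges
\begin{equation}\label{eq:ranges}
\tfrac18<\theta-m<\tfrac14\qquad\text{and}\qquad\tfrac34<\theta-m<\tfrac78 .
\end{equation}

Both solutions lie in the interior of $W_I$. At both, since $s_0=o(g_{i_0})$, we have $z_{i_0j}>\mu$ for $j>m$ and $0<z_{i_0j}<\mu$ for $j\le m$. The blocks $i_1,\ldots,i_L$ lie in their chosen open cells, and $|z_j|\ne\mu$ holds throughout $W_I$ for every other term. So both solutions are witnesses. There are finitely many choices of $I$, $m$ and the cells, and one value of $\varepsilon$ serves them all.

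\paragraph{Step 6. Counting.}
The model of such a witness determines $I$, as the set of blocks whose signs are not all equal. It then determines $m$ and the $L$ cells. By Proposition \ref{prop:real}, there is a path with at least $\binom K{L+1}(q-1)(2q-1)^L$ models.

As $I$ and $m$ vary, the ranges \eqref{eq:ranges} correspond to $2\binom K{L+1}(q-1)$ disjoint intervals of values of $\lambda$. Each interval contains at least $(2q-1)^L$ distinct models, and hence at least $(2q-1)^L-1$ changes of model. This gives the bound on the number of pieces.

Finally, fix $L$, let $p\to\infty$, and take $K=\lfloor p^{1/(L+2)}\rfloor$. Let $q$ be the largest integer allowed by the hypothesis. Since $K+2L\binom K{L+1}=O_L(p/K)$, we have $q=(p/K)(1-O_L(1/K))$. Both $1/q$ and $1-(L+1)!\binom K{L+1}/K^{L+1}$ are $O_L(1/K)$. The number of models is therefore at least
\[
\frac{2^L}{(L+1)!}\,p^{L+1}\bigl(1-O_L(1/K)\bigr),
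\]
and the number of pieces is at least twice a quantity of the same form. Together with Proposition \ref{prop:upper}(a) and \eqref{eq:U}, this completes the proof. \qed

\end{document}
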